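# When Does the Prior Stop Mattering? Weights and Predictions in the Unified Model of Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa, Samuelson and Schmeidler showed that an agent who combines Bayesian and case-based reasoning, and whose prior is diffuse, eventually puts negligible relative weight on the former. We remove the restriction on the prior, and we pass from weights to predictions. Suppose that case-based weights decline at most polynomially. Then, for every prior, their conclusion holds outside a set of states of Hausdorff dimension zero. If outcomes are noisy, meaning that their conditional probabilities are bounded away from zero, it extends almost surely to all conjectures tested more than a sharp logarithmic number of times.

Negligible weight does not imply negligible influence, however. Let the agent weigh cases by a positive similarity function and a memory decay factor $\beta$, and put her remaining credence on theories that make a prediction in every period. The theories almost surely affect her predictions in a vanishing fraction of periods, for all similarity functions, credences of this form and noisy processes, if and only if $2\beta$ is not an algebraic integer with all conjugates of modulus at most 2. Among rational decay factors, only $1/2$ and $1$ fail this test.

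## 1 Introduction

People who make forecasts usually consult both a probabilistic model and their memory of similar cases. Gilboa, Samuelson and Schmeidler [7] (hereafter GSS) describe such a forecaster as attaching weights to conjectures, discarding those that are refuted, and letting the others vote. Their main result says that if the prior is nearly uniform, and the case-based weights are not too uneven, then the relative weight of Bayesian reasoning converges to zero at every state.

This result leaves two questions. The first concerns its assumption. Most priors used in applications are far from uniform, and one would like to know what happens to them. The second concerns its conclusion. We observe the agent's predictions and not her weights, and a very small weight can decide a close vote.

For example, consider an analyst who predicts each year whether a price will rise or fall. She counts a turbulent year twice as much as a calm one, and she halves the weight of every past observation each year. She also has a prior. Suppose that price movements are tosses of a fair coin, and that a year is turbulent exactly when the record of past rises and falls is balanced. The weight of her prior vanishes exponentially fast. Yet her cases are tied in one third of the years, and in those years the prior alone determines her forecast. Now replace the factor $0.5$ by $0.49$ or by $0.51$. Her prior then almost surely affects only finitely many forecasts, however turbulence depends on the past.

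This paper addresses both questions. Throughout, case-based weights are allowed to decline polynomially with calendar time, as in GSS. Section 2 presents the framework. Section 3 shows that, for an arbitrary prior, Bayesian reasoning can survive only on a set of states of dimension zero. When outcomes are noisy, any conjecture that has been tested often almost surely shares its fate, and we identify how often is enough.

Section 4 contains the main result, Proposition 3. For the kernel model of case-based reasoning used by GSS, and for noisy outcomes, it characterizes the memory decay factors at which the prior is guaranteed to lose its influence on almost all predictions. The characterization is arithmetic, and the exceptions form a countable set that is dense in $[1/2,1]$. Section 5 concludes. Proofs are in the Appendix.¹

> ¹ The closest work after GSS is Gayer and Gilboa [5]. They compare theories with analogies in the same framework, and find that a theory takes over when reality is simple, while analogies are unlikely to disappear when it is complex. Gilboa, Minardi and Samuelson [6] axiomatize a decision model that combines the two. We know of no earlier result that determines when a vanishing mode of reasoning continues to affect predictions. Numbered references to GSS are to the version of May 22, 2012.

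## 2 The Framework

The framework is that of GSS. We add a data generating process and a count of the tests that a conjecture has passed.

### 2.1 The Environment

In period $t=0,1,\dots$ the agent sees a characteristic $x_t\in X$ and then an outcome $y_t\in Y$. Both sets are finite, and $|Y|\ge2$. The state space is $\Omega=(X\times Y)^\infty$, with the product $\sigma$-algebra $\mathcal A$. A history is a list $h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t)$. Let $[h_t]$ be the set of states that begin with $h_t$, and let $[h_t,Y']$ be the subset on which $y_t\in Y'$. For statements about Hausdorff dimension, two states that first differ in period $t$ are at distance $2^{-t}$.

A *process* is a probability measure $\mu$ on $\Omega$. It need not be related to the agent's beliefs. It is *$\delta$-noisy*, for $\delta>0$, if
$$\mu(y_t=y\mid h_t)\ge\delta$$
for every $y\in Y$ and every history of positive probability. It is *noisy* if it is $\delta$-noisy for some $\delta>0$.² Characteristics and outcomes may otherwise depend on the past in any way. In particular, they may respond to the agent's predictions.

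A noisy process is *fully noisy* if the conditional probability of each characteristic, given all earlier characteristics and outcomes, is also bounded away from zero. This is automatic when $|X|=1$.

> ² This is the condition of Santha and Vazirani [11], imposed on the outcomes only.

### 2.2 Predictions

A *conjecture* is an event $A\in\mathcal A$. Those that support a set of outcomes $Y'$ at $h_t$ form the set
$$\mathcal A(h_t,Y')=\{A\in\mathcal A:\ \varnothing\ne A\cap[h_t]\subset[h_t,Y']\}.$$
Thus $\mathcal A(h_t,Y)$ is the set of *unrefuted* conjectures. A *credence function* $\varphi$ is a finite measure on the $\sigma$-algebra generated by the collections $\mathcal A(h_t,Y')$, $\{A\}$ and $\{\{\omega\}:\omega\in A\}$. The agent's *prediction* at $h_t$ is the ranking of the proper subsets $Y'\subsetneq Y$ by $\varphi(\mathcal A(h_t,Y'))$.

A conjecture is *tested* at $h_t$ if it belongs to $\mathcal A(h_t,Y')$ for some $Y'\subsetneq Y$. Only tested conjectures affect the prediction. Let $\mathcal T(h_t,n)$ be the set of conjectures that are unrefuted at $h_t$ and were tested at $n$ or more of the preceding histories $h_0,\dots,h_{t-1}$. A *theory* is a conjecture that is tested at every history at which it is unrefuted. These collections are measurable, being obtained from the sets $\mathcal A(h_t,Y')$ by countably many set operations.

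### 2.3 Modes of Reasoning

The *Bayesian* conjectures are the singletons. We denote their collection by $\mathcal B$, and the unrefuted ones by $\mathcal B(h_t)$. The agent's *prior* $p$ is given by $\varphi(\{\{\omega\}:\omega\in A\})=\varphi(\mathcal B)p(A)$. Bayesian conjectures are theories, as are functional rules of the form "$y_t=f(x_t)$ for all $t$."

The *case-based* conjectures are
$$A_{i,t,x,z}=\{\omega:\ x_i=x,\ x_t=z,\ y_i=y_t\},\qquad i<t,\quad x,z\in X.$$
Those that are tested at $h_t$ form the set $\mathcal{CB}(h_t)=\{A_{i,t,x_i,x_t}:i<t\}$, and $A_{i,t,x_i,x_t}$ supports $Y'$ exactly when $y_i\in Y'$.

## 3 Dynamics of Weights

### 3.1 Does the Prior Have to Be Diffuse?

We retain one consequence of the assumptions of GSS.

**Assumption 1** *There are $a,c>0$ such that $\varphi(\mathcal{CB}(h_t))\ge ct^{-a}$ for all large $t$ and all $h_t$.*

This follows from their Assumptions 1 and 3 (see their inequality (18)). Their Assumption 2 requires the prior probabilities of histories of length $t$ to agree up to a polynomial factor. Their main result, Proposition 2, states that under all three assumptions
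$$\lim_{t\to\infty}\frac{\varphi(\mathcal B(h_t))}{\varphi(\mathcal{CB}(h_t))}=0\tag{1}$$
at every state. For an arbitrary prior we have the following.

**Proposition 1** *Let Assumption 1 hold.*

*(i) For every prior, the set of states at which (1) fails has Hausdorff dimension zero. It is empty if $\max_{h_t}\varphi(\mathcal B(h_t))=o(t^{-a})$.*

*(ii) Fix the case-based weights and a process $\mu$. Then (1) holds $\mu$-almost surely for every prior if and only if $\mu([h_t])/\varphi(\mathcal{CB}(h_t))\to0$ $\mu$-almost surely.*

Assumption 2 of GSS makes the maximum in (i) exponentially small, so (i) contains their main result. The condition in (ii) holds whenever $\mu([h_t])$ declines exponentially. This covers noisy processes, stationary ergodic processes of positive entropy, and the conditionally iid processes of their Proposition 3, where the prior was required to equal $\mu$.

### 3.2 Which Conjectures Can Survive?

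A Bayesian conjecture that survives until period $t$ has passed $t$ tests. Far fewer tests are enough to make a class of conjectures negligible.

**Proposition 2** *Let $0<\delta\le1/|Y|$ and $\gamma^*=a/\log\frac1{1-\delta}$.*

*(i) For every credence function and every $\delta$-noisy process, there is almost surely a finite $W$ such that*
$$\varphi(\mathcal T(h_t,n))\le W(1-\delta)^n\qquad\text{for all }t\text{ and }n.\tag{2}$$
*Hence, under Assumption 1 and for every $\gamma>\gamma^*$, almost surely*
$$\frac{\varphi(\mathcal T(h_t,\gamma\log t))}{\varphi(\mathcal{CB}(h_t))}\to0.\tag{3}$$

*(ii) Let $a>1$ and $0<\gamma<\gamma^*$. There are a $\delta$-noisy iid process and a credence function with $\varphi(\mathcal{CB}(h_t))=t^{-a}$ for which the ratio in (3) is almost surely unbounded. This remains true if the numerator counts only conjectures that are tested at $h_t$.*

Section 4.3 of GSS shows that new probabilistic models can repeatedly come to dominate the agent's reasoning. Proposition 2 limits how well established such models can be. Under its assumptions, those that have passed $\gamma\log t$ tests, with $\gamma>\gamma^*$, are negligible even when taken together.³

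> ³ The methods of this section are classical. Propositions 1(ii) and 2(i) use supermartingales in the manner of Ville [13]. The covering argument for Proposition 1(i) is standard in the study of betting and dimension (cf. Lutz [9]). Conjectures that may abstain resemble the specialists of Freund, Schapire, Singer and Warmuth [3].

## 4 Dynamics of Predictions

### 4.1 Assumptions

To discuss close votes we need to specify the case-based weights. We adopt the form used by GSS in their equation (7).

**Assumption 2** *The credence function is concentrated on theories and case-based conjectures, and*
$$\varphi(\{A_{i,t,x,z}\})=c_t\,\beta^{t-i}s(x,z),$$
*where $\beta\in(0,1]$, $s:X\times X\to(0,\infty)$, and $c_t\ge ct^{-a}$ for some $a,c>0$.*

Nothing is assumed about how credence is divided among theories. The *case-based prediction* is the ranking obtained by deleting all the theories. A period is *deviant* if the agent's prediction differs from the case-based prediction. Two agents who have the same $\beta$ and $s$ therefore agree in every period that is deviant for neither, whatever their priors.

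**Definition** *A decay factor $\beta\in(0,1]$ is* resonant *if $2\beta$ is an algebraic integer all of whose conjugates have modulus at most 2.*

Equivalently, $2\beta$ is a root of a monic polynomial with integer coefficients whose roots all lie in the closed disc of radius 2. The rational resonant numbers are $1/2$ and $1$. The resonant numbers are countable. They are dense in $[1/2,1]$, since they include $m^{1/n}/2$ for all integers $n\ge1$ and $1\le m\le2^n$.

### 4.2 Result

**Proposition 3** *Fix $Y$ and $\beta\in(0,1]$.*

*(i) Suppose that $\beta$ is not resonant. For every $X$, every credence function satisfying Assumption 2 with decay factor $\beta$, and every noisy process, the deviant periods almost surely have density zero.*

*(ii) Suppose that $\beta$ is resonant. There are $X$, $s$, a noisy process, an outcome $y^\circ$ and priors $p^+,p^-$ with the following property. Consider two agents who satisfy Assumption 2 with this $\beta$ and $s$, put positive weight on Bayesian conjectures and none on other theories, and have priors $p^+$ and $p^-$. Almost surely, on a set of periods of positive lower density, their cases are tied between $\{y^\circ\}$ and $Y\setminus\{y^\circ\}$, and the two agents strictly rank these sets in opposite ways. If $\beta<1$, the outcomes can be taken to be iid.*

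*(iii) For fully noisy processes, the conclusion of (i) holds for every $\beta<1$, and it can fail for $\beta=1$.*

When $|Y|=2$, each prior constructed for (ii) gives the same probability, up to a constant factor, to all histories of a given length. With $c_t=t^{-3}$, both agents then satisfy all three assumptions of GSS. Those assumptions thus make Bayesian weight vanish at every state, but they do not make the prior irrelevant.

**Example 1** Consider the analyst of the Introduction. Let $Y=\{-1,1\}$, $X=\{1,2\}$, $s(x,z)=xz$ and $\beta=1/2$. Her cases favor a rise in proportion to $u_t$, where
$$u_0=0,\qquad u_{t+1}=\tfrac12(u_t+x_ty_t).$$
Let the $y_t$ be fair coin tosses. Let $x_t=2$ if $u_t=0$, and $x_t=1$ otherwise. From $0$ the chain moves to $\pm1$. From $\pm1$ it stays put or moves to $0$, with equal probabilities. Hence $u_t=0$ in one third of the periods. ■

In this example, $x_t$ has the same parity as $u_t$. Both $u_t+x_t$ and $u_t-x_t$ are then even, so $u_{t+1}$ is an integer whichever outcome occurs. Resonance is the condition under which this device keeps the case-based margin in a finite set. If $\beta$ is not resonant, there is a way to measure the size of the margin, different from the ordinary absolute value, in which noise makes it grow regardless of the characteristics. Once it is large in this sense, it cannot return to zero.⁴

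> ⁴ The use of conjugates to study discounted sums goes back to Garsia [4], and the passage to an expanding absolute value is familiar from Tits [12]. Related finite-state constructions underlie the height reducing property of algebraic numbers (Akiyama, Thuswaldner and Zaïmi [1]), where the digits can be chosen freely. Here the sign of each digit is random and is drawn after its magnitude has been chosen, which accounts for the factor 2. Bertrand et al. [2] study the probability that a discounted sum along a Markov chain equals a given target.

### 4.3 When Does the Prior Stop Mattering Altogether?

A set of density zero may be infinite. For most parameters, and in the iid case, there is a last deviant period.

**Proposition 4** *Let Assumption 2 hold and let the process be noisy. Almost surely there are only finitely many deviant periods, in each of the following cases:*

*(i) $\beta$ is not resonant, and $\beta$ and the values of $s$ are algebraic numbers;*

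*(ii) $\beta$ lies outside a set of Hausdorff dimension zero that depends only on $s$;*

*(iii) $\beta<1$ and the pairs $(x_t,y_t)$ are iid.*

Part (i) gives the claim made in the Introduction about $0.49$ and $0.51$.⁵

> ⁵ The separation estimate in (i) is Garsia's argument [4]. The exceptional set in (ii) consists essentially of parameters that are extremely close to roots of polynomials with restricted coefficients, as in Hochman [8].

## 5 Concluding Remarks

### 5.1 Every State or Almost Every State?

Proposition 3(i) cannot be strengthened to hold at every state. Let $\beta=(\sqrt5-1)/2$. This number is not resonant, because $2\beta$ has the conjugate $-\sqrt5-1$. Let $|X|=1$ and $Y=\{-1,1\}$. Since $\beta^3+\beta^2=\beta$, the state that repeats the outcomes $1,1,-1$ produces a tie in every third period. A prior that always favors one outcome makes all these periods deviant.

### 5.2 Limitations

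Section 4 relies on geometric memory decay, and we make no claim about other forms of memory. Proposition 3(ii) provides a suitable similarity function for each resonant $\beta$; it does not say that every similarity function permits frequent ties. Finally, we do not know whether the deviant periods are almost surely finite in number for every nonresonant $\beta$ and every $s$. For the parameters not covered by Proposition 4, we have proved only that they have density zero.

## 6 Appendix: Proofs

We use two standard facts about martingales [14]. A nonnegative supermartingale converges almost surely to a finite limit, and averages of bounded martingale differences converge almost surely to zero.

We also use three facts about number fields [10]. An element that is not an algebraic integer has absolute value greater than one for some ultrametric absolute value. The product of the conjugates of a nonzero algebraic integer has modulus at least one. A number field contains only finitely many algebraic integers whose conjugates all lie in a given disc.

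Conditioning is always on histories of positive probability.

### 6.1 Proof of Proposition 1

(i) The second claim is immediate from Assumption 1. For the first, suppose that (1) fails at a state. Then $\varphi(\mathcal B(h_t))\ge t^{-a-1}$ for infinitely many $t$. In period $t$, at most $\varphi(\mathcal B)t^{a+1}$ histories satisfy this inequality, and each $[h_t]$ has diameter at most $2^{-t}$. For every $\eta>0$,
$$\sum_{t\ge T}\varphi(\mathcal B)\,t^{a+1}2^{-\eta t}\to0\quad\text{as }T\to\infty.$$
The set of such states therefore has zero $\eta$-dimensional Hausdorff measure.

(ii) Let $\Lambda_t=\varphi(\mathcal B(h_t))/\mu([h_t])$. Summing over the continuations of $h_t$ that have positive probability gives
$$E_\mu[\Lambda_{t+1}\mid h_t]=\sum_{h_{t+1}}\frac{\varphi(\mathcal B(h_{t+1}))}{\mu([h_t])}\le\Lambda_t.$$
Hence $\Lambda_t$ is almost surely bounded, and the condition is sufficient. Taking $p=\mu$ shows that it is necessary. ■

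### 6.2 Proof of Proposition 2

(i) Let $N_t(A)$ be the number of histories among $h_0,\dots,h_{t-1}$ at which $A$ is tested, and define
$$W_t=\int_{\mathcal A(h_t,Y)}(1-\delta)^{-N_t(A)}\,d\varphi(A).$$
Consider a conjecture that is unrefuted at $h_t$. If it is not tested there, its contribution to the integral cannot increase. If it is tested, it survives with conditional probability at most $1-\delta$, and in that event its contribution is multiplied by $(1-\delta)^{-1}$. Refuted conjectures remain refuted. Thus $W_t$ is a nonnegative supermartingale, and $W=\sup_tW_t$ is almost surely finite.

Every member of $\mathcal T(h_t,n)$ has $N_t\ge n$, which gives (2). Since $(1-\delta)^{\gamma\log t}=t^{-a\gamma/\gamma^*}$, (3) follows.

(ii) Give each $A_{i,t,x,z}$ weight $t^{-a-1}$. The total is finite, and $\varphi(\mathcal{CB}(h_t))=t^{-a}$. Take an iid process in which outcomes are independent of characteristics, $y^\circ$ has probability $\delta$, and the other outcomes are equally likely. It is $\delta$-noisy.

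For each large $j$, put $t=2^j$ and $n=\lceil\gamma\log t\rceil$. Divide a weight of $j^{-2}$ equally among the conjectures
$$\{\omega:\ y_i\ne y^\circ\text{ for all }i\in I\cup\{t\}\},\qquad I\subset\{0,\dots,t-1\},\ |I|=n.$$
Each of these that is unrefuted at $h_t$ has passed $n$ tests and is tested at $h_t$. Let $m_t$ be the number of periods $i<t$ with $y_i\ne y^\circ$. Almost surely $m_t/t\to1-\delta$, so the unrefuted weight is
$$j^{-2}\binom{m_t}{n}\Big/\binom tn\ \ge\ j^{-2}\Big(\frac{m_t-n}{t}\Big)^n=t^{-a\gamma/\gamma^*+o(1)}.$$
Its ratio to $t^{-a}$ diverges along $t=2^j$. ■

### 6.3 Proof of Proposition 3(i) and (iii)

For distinct proper subsets $Y',Y''$ of $Y$, let $\xi=\mathbf 1_{Y'}-\mathbf 1_{Y''}$. This is a nonconstant function with values in $\{-1,0,1\}$. For $z\in X$, define
$$f_i=s(x_i,z)\,\xi(y_i),\qquad D_t^{\xi,z}=\sum_{i<t}\beta^{t-i}f_i.$$
The case-based weight of $Y'$ at $h_t$ exceeds that of $Y''$ by $c_tD_t^{\xi,x_t}$.

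Every unrefuted theory belongs to $\mathcal T(h_t,t)$. By (2), the theories change this difference by at most $W(1-\delta)^t$. Since $c_t\ge ct^{-a}$, almost surely every sufficiently late deviant period satisfies
$$|D_t^{\xi,z}|\le(1-\delta)^{t/2}\quad\text{for some pair }(\xi,z).\tag{4}$$
There are finitely many pairs. We fix one and write $D_t$. Let $K=\mathbb Q(\beta)$.

**Lemma 1** *If $\beta$ is not resonant, then $K$ has an absolute value $|\cdot|_*$ of one of the following types:*

*(A) $|u|_*=|\sigma(u)|$ for an embedding $\sigma:K\to\mathbb C$, and $|\beta|_*>1$;*

*(B) $|\cdot|_*$ is ultrametric, and $|\beta|_*\ge|2\beta|_*>1$.*

*If $\beta<1$ is resonant, then $K$ has an absolute value with $|\beta|_*>1$.*

**Proof.** Every ultrametric absolute value has $|2|_*\le1$, so the first inequality in (B) is automatic. If $\beta$ is transcendental, set $|P(\beta)/Q(\beta)|_*=2^{\deg P-\deg Q}$, which is of type (B). If $2\beta$ is algebraic but is not an algebraic integer, type (B) is again available. If $2\beta$ is an algebraic integer and $\beta$ is not resonant, some conjugate of $\beta$ has modulus greater than one, which gives type (A).

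If $\beta<1$ is resonant, the product of its conjugates has modulus less than one. Hence $\beta$ is not an algebraic integer, and the last claim follows. ■

For $1\le k\le t$, let $S_{t,k}=\sum_{i=t-k}^{t-1}\beta^{t-i}f_i$.

**Lemma 2** *Suppose that $\beta$ is not resonant and $\mu$ is noisy, or that $\beta<1$ and $\mu$ is fully noisy. There are an integer $L\ge1$ and $q\in(0,1)$ such that, for all $1\le k\le t$, all $h_{t-k}$ and all $\tau\in\mathbb R$,*
$$\mu(S_{t,k}=\tau\mid h_{t-k})\le q^{\lfloor k/L\rfloor}.$$

**Proof.** Take $|\cdot|_*$ from Lemma 1 and put $\lambda=|\beta|_*>1$. Let $V\subset\mathbb R$ be the vector space over $K$ spanned by the values of $s$. Fix a basis of $V$, and let $\|v\|$ be the largest $|\cdot|_*$-value of a coordinate of $v$. Then $\|uv\|=|u|_*\|v\|$ for $u\in K$. The triangle inequality holds, in its ultrametric form in case (B). Put
$$M=\max_x\|s(x,z)\|,\qquad R=\frac{\lambda M}{\lambda-1},\qquad g=\tfrac12\min_x\min\{\|s(x,z)\|,\|2s(x,z)\|\}>0.$$

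We may assume that $\tau\in V$, since otherwise the probability is zero. Define
$$U_{t-k}=-\beta^{-k}\tau,\qquad U_{i+1}=\beta(U_i+f_i).$$
Then $U_i\in V$ is determined by $h_i$, and $U_t=S_{t,k}-\tau$. If $\|U_i\|>R$, then
$$\|U_{i+1}\|\ge\lambda(\|U_i\|-M)>\lambda(R-M)=R.$$
So once the norm exceeds $R$ it stays above $R$, and $U_t\ne0$.

It suffices to find $L$, independent of $t$, $k$ and $\tau$, such that
$$\mu\big(\|U_{i+L}\|>R\mid h_i\big)\ge\delta^{2L}\qquad\text{for all }h_i\text{ with }t-k\le i\le t-L.\tag{5}$$
Applying (5) to $\lfloor k/L\rfloor$ consecutive blocks then proves the lemma, with $q=1-\delta^{2L}$.

Observe that, given $h_i$, there are two outcomes for which the values of $f_i$ differ by $s(x_i,z)$ or by $2s(x_i,z)$. The norm of this difference is at least $2g$.

*Nonresonant $\beta$.* By this observation, at every history some outcome gives $\|U_{i+1}\|\ge g$. Let $\kappa=\lambda$ in case (A) and $\kappa=|2\beta|_*$ in case (B), so that $1<\kappa\le\lambda$. We claim that at every history some outcome gives $\|U_{i+1}\|\ge\kappa\|U_i\|$.

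If $\xi$ takes the value $0$, an outcome with $\xi(y)=0$ will do. Otherwise $\xi$ takes both values $\pm1$. The two possible values of $U_{i+1}$ are then $\beta(U_i\pm s(x_i,z))$, and their sum is $2\beta U_i$. In case (A), this sum has norm $2\lambda\|U_i\|$, so one of the two has norm at least $\lambda\|U_i\|$. In case (B), one of the two has norm at least $\|2\beta U_i\|=\kappa\|U_i\|$. This proves the claim.

Choose $L$ with $g\kappa^{L-1}>R$. One outcome of the first kind, followed by $L-1$ of the second, gives $\|U_{i+L}\|>R$. Each required outcome is determined by the current history and has conditional probability at least $\delta$. This proves (5).

*Fully noisy $\mu$.* Let $\delta$ also bound the conditional probabilities of the characteristics from below, and choose $L$ with $g\lambda^L>R$. Follow each of the two outcomes in the observation by the same sequence of $L-1$ pairs $(x,y)$. The resulting values of $U_{i+L}$ differ by a vector of norm at least $2g\lambda^L$, so one of them has norm greater than $R$. That continuation has probability at least $\delta^{2L-1}$, which proves (5). ■

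We now pass from exact equalities to close votes. Let $F$ consist of $0$ and the numbers $\pm s(x,x')$ for $x,x'\in X$, and let $G=F-F$. Let $\Delta_k>0$ be the smallest nonzero value of
$$\Big|\sum_{\ell=1}^kg_\ell\beta^\ell\Big|,\qquad g_1,\dots,g_k\in G.$$
Distinct values of $S_{t,k}$ differ by at least $\Delta_k$, and $D_t=\beta^kD_{t-k}+S_{t,k}$. Given $h_{t-k}$, at most one value of $S_{t,k}$ is therefore compatible with $|D_t|<\Delta_k/2$. By Lemma 2,
$$\mu\big(|D_t|<\Delta_k/2\mid h_{t-k}\big)\le q^{\lfloor k/L\rfloor}.\tag{6}$$

Fix $k$, and let $I_t$ be the indicator of the event in (6). Along each residue class of $t$ modulo $k$, the variables $I_t-E_\mu[I_t\mid h_{t-k}]$ are bounded martingale differences. Hence the periods with $I_t=1$ almost surely have upper density at most $q^{\lfloor k/L\rfloor}$.

For large $t$, the inequality $|D_t|\le(1-\delta)^{t/2}$ implies $I_t=1$. Since $k$ is arbitrary, the periods satisfying this inequality almost surely have density zero. Taking the union over $(\xi,z)$ and using (4) proves (i) and the first claim of (iii). The second claim of (iii) follows from the construction for $\beta=1$ below. ■

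### 6.4 Proof of Proposition 3(ii)

Fix $y^\circ\in Y$. Let $\xi(y^\circ)=1$, and let $\xi(y)=-1$ otherwise. In every distribution below, the outcomes other than $y^\circ$ share the remaining probability equally. We will take $X$ to be a finite set of positive reals, with $s(x,z)=xz$. The case-based margin of $\{y^\circ\}$ over its complement is then $c_tx_tu_t$, where
$$u_0=0,\qquad u_{t+1}=\beta(u_t+x_t\xi(y_t)).$$

Under $p^\pm$, let all coordinates be independent, let $x_t$ be uniform, and let $y_t=y^\circ$ with probability $\frac12\pm2^{-t-2}$. Whenever $u_t=0$, the cases are tied and the two agents strictly disagree. If $|Y|=2$, the ratio of the prior probabilities of two histories of equal length is at most
$$\prod_{t\ge0}\frac{1+2^{-t-1}}{1-2^{-t-1}}<\infty,$$
as claimed after the proposition. It remains to construct a noisy process under which $\{t:u_t=0\}$ almost surely has positive lower density.

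*The case $\beta=1$.* Let $X=\{1\}$. Let $y^\circ$ have probability $2/3$, $1/2$ or $1/3$ according as $u_t$ is negative, zero or positive. This process is fully noisy. The chain $|u_t|$ moves from $0$ to $1$, and otherwise moves down with probability $2/3$ and up with probability $1/3$. It is irreducible and has the stationary distribution $\pi_0=\frac14$, $\pi_n=\frac34\,2^{-n}$ for $n\ge1$. Hence $u_t=0$ with frequency $1/4$.

*The case $\beta<1$.* Let the outcomes be iid, with $y^\circ$ having probability $1/2$. We will choose $x_t$ as a function of the past.

Let $\mathcal O=\mathbb Z[2\beta]$. This is a finitely generated abelian group of algebraic integers, so $\mathcal O/2\mathcal O$ is finite. For $u\in K$, let $N(u)$ be the largest modulus of a conjugate of $u$. The function $N$ is subadditive and submultiplicative, and each set $\{u\in\mathcal O:N(u)\le r\}$ is finite.

We first show that $\nu=N(\beta)<1$. Resonance gives $\nu\le1$. If a conjugate $\zeta$ of $\beta$ had modulus one, then $1/\zeta=\bar\zeta$ would also be a root of the minimal polynomial of $\beta$. The roots of that irreducible polynomial would then be closed under inversion. Thus $1/\beta>1$ would be a conjugate of $\beta$, a contradiction.

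Choose a finite set $X_0$ of positive representatives of $\mathcal O/2\mathcal O$. Positivity can be arranged by adding even integers. Put
$$M_0=\max_{x\in X_0}N(x),\qquad r_0=\frac{\nu M_0}{1-\nu},\qquad r=r_0+1,$$
and let
$$X=X_0\cup\{|u|:\ u\in\mathcal O,\ 0<N(u)\le r\},$$
where $|u|$ is the ordinary absolute value. This is a finite set. Given $u_t\in\mathcal O$, we use two kinds of moves.

A *parity move* takes the $x_t\in X_0$ that is congruent to $u_t$ modulo $2\mathcal O$. Both $u_t+x_t$ and $u_t-x_t$ lie in $2\mathcal O$, so $u_{t+1}\in2\beta\,\mathcal O\subset\mathcal O$ for every outcome. Moreover $N(u_{t+1})\le\nu(N(u_t)+M_0)$, that is,
$$N(u_{t+1})-r_0\le\nu\,(N(u_t)-r_0).\tag{7}$$

A *canceling move*, available when $0<N(u_t)\le r$, takes $x_t=|u_t|$. Then $u_{t+1}$ is $0$ or $2\beta u_t$, each with probability $1/2$. In either case $u_{t+1}\in\mathcal O$ and $N(u_{t+1})\le2r$.

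Choose $m\ge1$ with $2r\nu^m\le1$, and divide time into cycles of $m+1$ periods. Suppose that a cycle begins with $u\in\mathcal O$ and $N(u)\le2r$, as the first one does. Make $m$ parity moves. By (7), these lead to $N(u)\le r$. In the last period of the cycle, make a canceling move if $u\ne0$ and a parity move if $u=0$. The next cycle again begins with $u\in\mathcal O$ and $N(u)\le2r$, so the process is well defined.

Conditional on the history at the start of a cycle, $u$ vanishes immediately before or immediately after the last move with probability at least $1/2$. By the law of large numbers for martingale differences, the cycles in which this happens almost surely have lower density at least $1/2$. Since $m\ge1$, different cycles contribute different periods. Hence $\{t:u_t=0\}$ has lower density at least $1/(2m+2)$. ■

### 6.5 Proof of Proposition 4

Call $\beta$ *regular* if, for every $\varepsilon>0$, we have $\Delta_k\ge\exp(-e^{\varepsilon k})$ for all large $k$. We first show that the conclusion holds when $\beta$ is regular and not resonant.

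Fix $(\xi,z)$. Let $k_t=\lceil b\log t\rceil$, with $b$ so large that $q^{\lfloor k_t/L\rfloor}=O(t^{-2})$. By (6) and the Borel–Cantelli lemma, almost surely $|D_t|\ge\Delta_{k_t}/2$ for all large $t$. Regularity, with $\varepsilon=1/(2b)$, gives
$$\Delta_{k_t}\ge\exp(-e^\varepsilon\sqrt t)$$
for all large $t$. Hence eventually $|D_t|>(1-\delta)^{t/2}$. This holds for each of the finitely many pairs $(\xi,z)$, so (4) excludes all sufficiently late deviant periods.

(i) Choose a positive integer $n$ such that $n\beta$ and all the numbers $ng'$, $g'\in G$, are algebraic integers. Every nonzero number
$$n^{k+1}\sum_{\ell=1}^kg_\ell\beta^\ell,\qquad g_\ell\in G,$$
is then an algebraic integer in a fixed number field. Its conjugates have modulus at most $C^k$, for a constant $C$, and their product has modulus at least one. Thus $\Delta_k\ge C_1^{-k}$ for some constant $C_1$, and $\beta$ is regular.

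(ii) The resonant numbers are countable, so it suffices to show that the irregular ones have dimension zero. Let $g_0$ be the smallest positive element of $G$, which is a symmetric set. If $\beta$ is irregular, there is a rational $\varepsilon>0$ with the following property. For infinitely many $k$, some nonzero polynomial $P(w)=\sum_{\ell=1}^kg_\ell w^\ell$ with coefficients in $G$ satisfies $|P(\beta)|<\exp(-e^{\varepsilon k})$.

The leading coefficient of $P$ has modulus at least $g_0$. Factoring $P$ shows that, for large $k$, $\beta$ lies within
$$\rho_k=\big(g_0^{-1}\exp(-e^{\varepsilon k})\big)^{1/k}$$
of one of its roots. For each $k$, such numbers $\beta$ are covered by at most $k|G|^k$ intervals of length $2\rho_k$. Since $\sum_kk|G|^k\rho_k^\eta<\infty$ for every $\eta>0$, those that are covered for infinitely many $k$ form a set of dimension zero. So does the union of these sets over rational $\varepsilon$.

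(iii) Let $\underline s$ and $\bar s$ be the smallest and largest values of $s$. Choose an integer $J\ge1$ such that $2\bar s\beta^J/(1-\beta^J)\le\underline s/2$. Fix $(\xi,z)$ and $k\le t/J$. Condition on $x_0,\dots,x_{t-1}$ and on all outcomes before period $t$, except those in periods $t-J,t-2J,\dots,t-kJ$. These $k$ outcomes are conditionally independent, and each gives every value in $Y$ probability at least $\delta$. Since $\xi$ is nonconstant, each vector $(\xi(y_{t-jJ}))_{j=1}^k$ has conditional probability at most $(1-\delta)^k$.

If two such vectors first differ at index $j$, the corresponding values of $D_t$ differ by at least
$$\beta^{jJ}\Big(\underline s-\frac{2\bar s\beta^J}{1-\beta^J}\Big)\ge\beta^{kJ}\underline s/2.$$
Therefore
$$\mu\big(|D_t|<\beta^{kJ}\underline s/4\big)\le(1-\delta)^k.$$
Take $k=\lceil b\log t\rceil$, with $b$ so large that the right side is $O(t^{-2})$. By the Borel–Cantelli lemma, $|D_t|$ is almost surely eventually bounded below by a fixed negative power of $t$. Again, (4) excludes all sufficiently late deviant periods. ■
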